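# Skew Howe duality on the unit circle and limit shapes with dense corners

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the weights that skew Howe duality assigns to Young diagrams in an $n\times k$ rectangle when both characters are specialized to geometric progressions with a common complex ratio $q$. For $n,k\ge2$ and $q$ not a root of unity of order less than $n+k$, we find all cases in which the weights are positive. Besides $q>0$, there is an arc of the unit circle around every primitive root of unity of order $n+k$. On these arcs we let $n,k\to\infty$ at comparable rates, assuming a Diophantine condition and convergence of the rescaled parameters away from the ends of the arc. This covers almost every fixed $q$ with $|q|=1$, along a suitable sequence of sizes. We prove that there is a limit shape whose slope is a pure jump function. Outside two explicit degenerate cases its corners are dense. At all other points the boundary of the diagram locally becomes a random walk, and the global fluctuations are Gaussian of order $\sqrt{n+k}$.

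## Introduction and main results

A multiplicity-free decomposition gives a measure on Young diagrams whenever the normalized characters of its components are positive. Skew Howe duality [6] is the decomposition
$$\bigwedge\left(\mathbb C^n\otimes(\mathbb C^k)^*\right)\cong\bigoplus_\lambda V_{GL_n}(\lambda)\otimes V_{GL_k}(\bar\lambda'),$$
up to a determinant twist, where $\lambda$ lies in the $n\times k$ rectangle and $\bar\lambda'$ is the conjugate of its complement. Specializing both characters to geometric progressions gives the weights
$$\mu_{n,k}(\lambda|q,z)=\frac{s_\lambda(z,zq,\dots,zq^{n-1})\,s_{\bar\lambda'}(1,q,\dots,q^{k-1})}{\prod_{i=1}^n\prod_{j=1}^k(zq^{i-1}+q^{j-1})},\tag{1}$$
which sum to one.

For $q>0$ and $z\in\{1,q^{k-1}\}$, Nazarov, Nikitin and Sarafannikov [10] identified (1) with a $q$-Krawtchouk ensemble. In the limit $q\to1$ they obtained the limit density, the discrete sine kernel, and Gaussian fluctuations of order one. Betea, Nazarov, Nikitin and Scrimshaw [2] treated positive specializations with piecewise smooth profiles, and also found a linear limit shape for constant $q>0$. Nikitin [11] determined edge limits for constant $q>0$. For hexagon tilings, Borodin, Gorin and Rains [3] allow $q$ in a short arc of the unit circle near $1$.

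We ask whether (1) can be a probability measure on arbitrarily large rectangles for a *fixed non-real* $q$, and what the random diagrams then look like. As far as we know, this has not been considered. The answer depends on the continued fraction of $(\arg q)/2\pi$.

Put $L=n+k$ and $\mathbf e(x)=e^{2\pi\mathrm i x}$. We encode $\lambda$ by $n$ particles at the sites $a_i=\lambda_i+n-i\in\{0,\dots,L-1\}$. For $0<r<L$ coprime to $L$, let $r^*\in(0,L)$ be its inverse modulo $L$, and put $\beta_L=r^*/L$.

**Theorem 1 (Positivity).** *Let $n,k\ge2$ and $q,z\in\mathbb C\setminus\{0\}$, with $q^m\neq1$ for $0<m<L$. All the weights (1) are defined and positive if and only if either $q,z>0$, or*
$$q=\mathbf e(\alpha),\quad \alpha=\frac rL+\frac{\epsilon_L}{L^2},\quad -\frac1{\beta_L}<\epsilon_L<\frac1{1-\beta_L},\qquad z=-q^k\bar\omega,\quad \omega=e^{(h_L+\pi\mathrm i\epsilon_L)/L},\tag{2}$$
*for some $0<r<L$ coprime to $L$ and some $h_L\in\mathbb R$. In the case (2) the particles form a determinantal process with the kernel*
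$$\mathbf K_n(a,b)=\frac{\sqrt{w(a)w(b)}}L\sum_{m=0}^{n-1}\phi_m(q^a)\overline{\phi_m(q^b)},\qquad w(a)=e^{h_La/L}\left|\genfrac[]{0pt}{}{L-1}{a}_q\right|,\tag{3}$$
*where $\phi_m$ are the orthonormal polynomials for $\langle f,g\rangle=L^{-1}\sum_aw(a)f(q^a)\overline{g(q^a)}$.*

For $n=k$ and $h_L=0$ we get $z=1$, which is the principal specialization of [10] itself.

All our asymptotic results concern sequences of parameters (2) with $L\to\infty$ such that
$$\frac nL\to\nu\in(0,1),\qquad h_L\to h\in\mathbb R,\qquad\beta_L\to\beta,\qquad\epsilon_L\to\epsilon\in\left(-\frac1\beta,\frac1{1-\beta}\right),\tag{4}$$
and, for some $D$ independent of $L$,
$$\beta_L=[0;d_1,\dots,d_s]\quad\text{with}\quad d_i\le Di^2.\tag{5}$$
Then $\beta$ is irrational, and its partial quotients obey the same bound.

These conditions allow a fixed $q$. Let $r/L$ be the convergent of odd index $s$ to $\alpha=[0;c_1,c_2,\dots]$. By standard identities [7],
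$$\beta_L=[0;c_s,\dots,c_1],\qquad \epsilon_L=-\big(\beta_L+[c_{s+1};c_{s+2},\dots]\big)^{-1}.$$
Suppose that $c_{s+1}\le D$ and $c_{s+1-i}\le Di^2$ for $1\le i\le s$, for infinitely many odd $s$. Then a subsequence satisfies (4) and (5) with $\epsilon\neq0$, and we may choose $\nu$ and $h$ freely. For each $s$ these inequalities fail on a set of $\alpha$ of measure $O(1/D)$, so almost every $\alpha$ qualifies for some $D$. So does every badly approximable $\alpha$. For example, $\alpha=(\sqrt5-1)/2$ and $L=8,21,55,144,\dots$ give $\beta=\alpha$ and $\epsilon=-1/\sqrt5$.

Write $\{x\}$ for the fractional part, and for integers $j\neq0$ put
$$t_j=\{j\beta\},\qquad\xi_j=j+\epsilon t_j,\qquad\kappa=h+\pi\mathrm i\epsilon.$$

**Theorem 2 (Limit correlation kernel).** *Assume (4) and (5). There are real numbers $\Delta_j=O(j^{-2})$, depending only on $\beta,\epsilon,h,\nu$, such that the function*
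$$\rho(t)=\nu+\sum_{j\ne0}\Delta_j\left(\mathbf 1_{t\ge t_j}-1+t_j\right),\qquad t\in[0,1],\tag{6}$$
*is bounded away from $0$ and $1$ and has the following property. If $\rho$ is continuous at $t$, and $a\ne b$ are sites with $a/L\to t$ and $b/L\to t$, then*
$$\mathbf K_n(a,a)\to\rho(t),\qquad\mathbf K_n(a,b)\to0.$$

Thus the local limit is a sequence of independent Bernoulli variables, in place of the sine process. Formula (19) below expresses $\Delta_j$ through a convergent product of $2\times2$ matrices.

**Theorem 3 (Density of the jumps).** *Assume (4) and (5). If $h=\epsilon=0$, or if $h=0$ and $\nu=1/2$, then $\rho\equiv\nu$. In all other cases the set $\{t_j:\Delta_j\neq0\}$ is dense in $[0,1]$.*

**Theorem 4 (Central limit theorem).** *Assume (4) and (5). Let $f:[0,1]\to\mathbb R$ be Riemann integrable and not almost everywhere constant, and put $X_f=\sum_if(a_i/L)$. Then $(X_f-\mathbb EX_f)/\sqrt L\to\mathcal N(0,\sigma_f^2)$ in distribution, where*
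$$\sigma_f^2=\sum_{j\neq0}\int_0^{1-t_j}\big(f(t+t_j)-f(t)\big)^2\,\mathcal K_j(t)\,dt\in(0,\infty)\tag{7}$$
*and the functions $\mathcal K_j$ are defined by (18).*

Let $f_L$ be the upper boundary of the rotated diagram, scaled by $1/L$. That is, $f_L(0)=n/L$, and the slope on $[a/L,(a+1)/L]$ is $-1$ if the site $a$ is occupied and $+1$ otherwise.

**Corollary.** *Under (4) and (5), $f_L$ converges uniformly in probability to*
$$\Omega(x)=\nu+\int_0^x(1-2\rho(t))\,dt.$$
*Except in the two degenerate cases of Theorem 3, the graph of $\Omega$ has a dense set of corners. In particular, for almost every fixed $q$ on the unit circle and every $\nu\in(0,1)\setminus\{1/2\}$, such a limit shape arises with $h_L=0$ along some sequence of rectangles with $n/L\to\nu$.*

Several ingredients are known. The $\phi_m$ are a case of the Pastro polynomials [12], whose finite biorthogonality on a $q$-grid is given in [4]. Zhedanov [16] studied a related family, orthogonal on the infinite orbit of an irrational rotation. Relation (13) below is a ladder relation of the type found by Ismail and Witte [5]. Lemma 2 is a twisted and localized version of Lubinsky's bound for cotangent sums [8]. For convergents of a badly approximable $\alpha$, the estimate $w\asymp1$ follows from the work of Aistleitner and Borda [1]. We need its analogue for matrix products, and obtain it by an argument modelled on Young integration [15].

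Section 1 contains the proof of Theorem 1 and an exact formula for the increments of the density. Section 2 proves Theorem 2 and the convergence to $\Omega$. Theorems 3 and 4 are proved in Sections 3 and 4.

## 1. The $q$-Krawtchouk ensemble on the unit circle

We begin with the proof of Theorem 1. Let $A=\{a_i\}$, and for a set $B$ of sites let $V(B)$ be the product of $q^b-q^{b'}$ over the pairs $b>b'$ in $B$. The particles of $\bar\lambda'$ occupy the complement $A^c$ [9, I.(1.7)]. By the bialternant formula, the numerator of (1) is a nonzero constant times $z^{\sum a_i}V(A)V(A^c)$. Hence it is proportional to
$$V(A)^2\prod_{a\in A}W(a),\qquad W(a)=\frac{z^a}{\prod_{b<a}(q^a-q^b)\prod_{b>a}(q^b-q^a)}.\tag{8}$$
Cancelling common factors gives
$$\frac{W(a)}{W(a-1)}=zq^{1-L}\,\frac{q^L-q^a}{q^a-1},\qquad0<a<L.$$
The denominator of (1) is the sum of the numerators. So the weights are defined and positive exactly when all the numbers (8) have the same argument.

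Suppose that they do. Fix $n-2$ particles outside $\{0,1,2,3\}$, and let $\mu_{ab}$ be the weight with the other two at $a$ and $b$. Then
$$0<\frac{\mu_{02}\,\mu_{13}}{\mu_{03}\,\mu_{12}}=\left(1+\frac1{q+1+q^{-1}}\right)^2,$$
so $q+q^{-1}$ is real. Thus $q$ is real or $|q|=1$.

For real $q$ we have $V(A)^2>0$, and positivity means that every ratio $W(a)/W(a-1)$ is positive. For $q>0$ this says $z>0$. For $q<0$ it is impossible, since $(q^L-q^a)/(q^a-1)$ alternates in sign.

Now let $q=\mathbf e(\alpha)$ with $0<\alpha<1$. Since $(q^a-q^b)^2=-q^{a+b}|q^a-q^b|^2$, the expression (8) is proportional to $|V(A)|^2\prod_{a\in A}w(a)$, where $w(0)=1$ and
$$\frac{w(a)}{w(a-1)}=zq^{-k}\,\frac{q^L-q^a}{q^a-1}=ze^{\pi\mathrm i(n-k)\alpha}\,\frac{\sin\pi(L-a)\alpha}{\sin\pi a\alpha}.$$
Some $z$ makes all these ratios positive if and only if the parity of $N_a=\lfloor a\alpha\rfloor+\lfloor(L-a)\alpha\rfloor$ does not depend on $a$. As $N_a\in\{\lfloor L\alpha\rfloor-1,\lfloor L\alpha\rfloor\}$, this means that $N_a\equiv r-1$ for some integer $r$.

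We claim that $N_a\equiv r-1$ if and only if no fraction $p/a$ with $0<a<L$ lies in the closed interval between $\alpha$ and $r/L$. If there is none, then $\lfloor a\alpha\rfloor=\lfloor ar/L\rfloor$ and $ar/L\notin\mathbb Z$ for all such $a$, so $N_a=r-1$. If $\alpha<p/a\le r/L$, then $a\alpha<p$ and $(L-a)\alpha<r-p$, so $N_a\le r-2$. Symmetrically, $r/L\le p/a<\alpha$ gives $N_a\ge r$.

So the condition is that $r/L$ be reduced and that $\alpha$ lie strictly between its Farey neighbours
$$\frac rL-\frac1{Lr^*}\qquad\text{and}\qquad\frac rL+\frac1{L(L-r^*)}.$$
Positivity then requires $(-1)^{r-1}ze^{\pi\mathrm i(n-k)\alpha}>0$. Together these conditions are (2). Taking absolute values identifies $w$ with the weight in (3), and row operations in the Vandermonde determinant give the kernel. Theorem 1 is proved.

From now on we assume (2). Then $q^L=\omega/\bar\omega$, and with $w(-1)=w(L)=0$ we have
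$$(q^a-1)\,w(a)=(\bar\omega q^a-\omega)\,w(a-1),\qquad0\le a\le L.\tag{9}$$
Let $1\le n\le L-2$. The zeros of $\phi=\phi_n$ lie in the open unit disc [13], so we can normalize it by $\phi(1)>0$ and define
$$F(a)=q^{-na}\phi(q^a),\qquad v(a)=q^{-na}\,\overline{F(a)}/F(a),\qquad\rho_L(a)=\mathbf K_n(a,a).$$
For $0<a<L$ define a real-linear map of $\mathbb C$ by
$$B_ay=\frac{1-\omega}{q^a-1}\left(y-q^{-na}\bar y\right).$$
By (9),
$$\det(1+B_a)=1+2\operatorname{Re}\frac{1-\omega}{q^a-1}=\frac{w(a)}{w(a-1)}.$$

**Lemma 1.** *For $0<a<L$,*
$$F(a-1)=(1+B_a)F(a),\tag{10}$$
$$\rho_L(a)-\rho_L(a-1)=\frac{2w(a-1)|F(a)|^2}{L|q^a-1|^2}\operatorname{Re}\big[\bar\omega(\omega-1)(1-v(a))\big].\tag{11}$$
*For any two distinct sites,*
$$|\mathbf K_n(a,b)|=\sqrt{w(a)w(b)}\,|F(a)F(b)|\,\frac{|v(a)-v(b)|}{L|q^a-q^b|}.\tag{12}$$

*Proof.* Put $\phi^*(u)=u^n\overline{\phi(1/\bar u)}$ and $g(u)=q^n(u-1)\phi(u/q)$. By (9),
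$$\langle g,u^m\rangle=q^{n-m}\langle(\bar\omega qu-\omega)\phi,u^m\rangle.$$
This vanishes for $0<m<n$ and equals $-\omega\langle\phi,u^n\rangle$ for $m=n$. The polynomials of degree at most $n+1$ orthogonal to $u,\dots,u^{n-1}$ form a three-dimensional space with basis $u\phi,\phi,\phi^*$. We find the coordinates of $g$ from its leading coefficient, from $\langle g,u^n\rangle$, and from $g(1)=0$. The result is $g=(u-\omega)\phi+(\omega-1)\phi^*$, that is,
$$q^n\phi(u/q)=\phi(u)+(1-\omega)\,\frac{\phi(u)-\phi^*(u)}{u-1}.\tag{13}$$
Since $\phi^*(q^a)=\overline{F(a)}$, this gives (10).

For $u=e^{\mathrm i\vartheta}$ put $\Psi(\vartheta)=e^{-\mathrm in\vartheta/2}\phi(u)$. The Christoffel–Darboux formula [13] reads
$$\sum_{m<n}\phi_m(e^{\mathrm i\vartheta})\overline{\phi_m(e^{\mathrm i\eta})}=e^{\mathrm i(n-1)(\vartheta-\eta)/2}\,\frac{\operatorname{Im}\big(\Psi(\vartheta)\overline{\Psi(\eta)}\big)}{\sin((\vartheta-\eta)/2)}.$$
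At $\vartheta=2\pi a\alpha$ we have $|\Psi|=|F(a)|$ and $\bar\Psi/\Psi=v(a)$. This yields (12), and also $\rho_L(a)=2L^{-1}w(a)\operatorname{Im}(\Psi'\bar\Psi)$.

By (13), the function $\Theta(\vartheta)=e^{\pi\mathrm in\alpha}\Psi(\vartheta-2\pi\alpha)$ equals $\Psi+M\operatorname{Im}\Psi$, where $M=2\mathrm i(1-\omega)/(u-1)$. The map $y\mapsto y+M\operatorname{Im}y$ has determinant $1+\operatorname{Im}M$, so
$$\operatorname{Im}(\Theta'\bar\Theta)=(1+\operatorname{Im}M)\operatorname{Im}(\Psi'\bar\Psi)+\operatorname{Im}\Psi\,\operatorname{Im}(M'\bar\Theta).$$
Here $M'=-2(1-\omega)/|u-1|^2$. Using $\operatorname{Re}\frac1{u-1}=-\frac12$ we get
$$\operatorname{Im}\big((1-\omega)\bar\Theta\big)=\operatorname{Im}(\zeta\Psi),\qquad\zeta=\omega(\bar\omega-1).$$
Take $\vartheta=2\pi a\alpha$, where $1+\operatorname{Im}M=w(a)/w(a-1)$, and multiply by $2w(a-1)/L$. We obtain
$$\rho_L(a)-\rho_L(a-1)=\frac{4w(a-1)}{L|q^a-1|^2}\operatorname{Im}\Psi\,\operatorname{Im}(\zeta\Psi).$$
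Since $2\operatorname{Im}\Psi\operatorname{Im}(\zeta\Psi)=|\Psi|^2\operatorname{Re}[\bar\zeta(1-\bar\Psi/\Psi)]$, this is (11). ∎

## 2. Correlation kernel and limit density

We now assume (4) and (5) and prove Theorem 2. The norms $\|B_a\|$ have a sum of order $\log L$ when $\kappa\ne0$, so solving (10) requires cancellation.

Throughout, $L$ is large. Constants may depend on the sequence of parameters, but not on $L$, the sites or the degree $n$. We write $Y\le X^{s+o(1)}$ if $Y\le C_\delta X^{s+\delta}$ for every $\delta>0$, and similarly for lower bounds. The distance from a real $x$ to $\mathbb Z$ is $\|x\|$.

### Small denominators

The *label* of a site $0<a<L$ is the integer $j(a)\in(-L/2,L/2]$ congruent to $ar$ modulo $L$. The site with label $j$ is $a(j)=L\{j\beta_L\}$, and
$$q^{a(j)}=\mathbf e\big((j+\epsilon_L\{j\beta_L\})/L\big).$$
For fixed $j$ we have $a(j)/L\to t_j$. The increments of the sequence $j+\epsilon_L\{j\beta_L\}$ are $1+\epsilon_L\beta_L$ and $1-\epsilon_L(1-\beta_L)$. By (4) they are bounded above and below by positive constants. Hence
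$$L|q^a-1|\asymp|j(a)|,\qquad0<a<L.\tag{14}$$
Since $|j(L-a)|=|j(a)|$, it follows that $w(a)/w(a-1)\asymp1$. So the maps $1+B_a$ and their inverses are uniformly bounded.

The denominators $Q_i$ of the convergents of $\beta_L$ grow at least exponentially. Thus (5) gives $Q_{i+1}\le Q_i^{1+o(1)}$, and therefore
$$\|j\beta_L\|\ge|j|^{-1-o(1)},\qquad0<|j|<L.\tag{15}$$

An *interval* is a set $I$ of consecutive sites in $\{1,\dots,L-1\}$. Put $\ell=|I|/L$ and $J=J(I)=\min_{a\in I}|j(a)|$. We claim that
$$\ell\le J^{-1+o(1)},\qquad E(I):=\sum_{a\in I}|j(a)|^{-3/2}\le C_1J^{-4/3}.\tag{16}$$
For $J\ge2$, let $Q$ be the largest $Q_i$ below $J$. Every multiple of $1/Q$ is within $1/Q$, modulo one, of one of the points $a(1)/L,\dots,a(Q)/L$. None of these sites lies in $I$, so $\ell\le4/Q\le J^{-1+o(1)}$. By (15), distinct labels in $I$ then differ by at least $J^{1-o(1)}$. This gives $E(I)\le J^{-3/2+o(1)}$. The case $J=1$ is trivial.

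For $0\le m<L$ and $R\geq1$ put
$$T_m(I,R)=\sum_{a\in I,\ |j(a)|\ge R}\frac{q^{-ma}}{L(q^a-1)}.$$

**Lemma 2.** *We have $|T_m(I,R)|\le C\big(R^{-3/4}+\ell\log(3/\ell)\big)$ uniformly in $m$. Moreover,*
$$\lim_{R\to\infty}\limsup_{L\to\infty}\max_I|T_0(I,R)+\ell/2|=0.$$
*If $\nu\notin\mathbb Z+\beta\mathbb Z$, the same iterated limit of $\max_I|T_n(I,R)|$ is zero.*

*Proof.* Put $\theta=m/L$. Then $q^{-ma}=\mathbf e(-j(a)\theta)\,\mathbf e(-\theta\epsilon_La/L)$. The second factor has bounded variation in $a$ and equals one for $m=0$. By summation by parts we may omit it.

Next replace $1/(L(q^a-1))$ by
$$p_j=\frac1{L(\mathbf e(j/L)-1)}=-\frac1{2L}-\frac{\mathrm i}{2L}\cot\frac{\pi j}L,\qquad j=j(a),$$
and drop the label $L/2$ if it occurs. By (14) each replacement costs $O(j^{-2})$, so the total error is $O(1/R)$. It remains to study
$$\sum_{R\le|j|<L/2}p_j\,\mathbf e(-j\theta)\,g(j\beta_L),$$
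where $g$ is the indicator of an arc of length $\ell$ in $\mathbb R/\mathbb Z$.

Split the range into blocks $Q\le|j|<2Q$, with $Q=R,2R,4R,\dots<L/2$. Let $P_Q(x)$ be the sum of $p_j\mathbf e(jx)$ over a block. Since $p_j+p_{-j}=-1/L$ and $|p_j|\le C/|j|$, we have $|P_Q(x)|\le C(Q/L+Q\|x\|)$. Summation by parts gives $|P_Q(x)|\le C/(Q\|x\|)$. Hence for every $Y>0$,
$$\sum_{Q\ge Y}|P_Q(x)|\le C\min\left(1,\frac1{Y\|x\|}\right).$$

In the block $Q$, replace $g$ by its Fejér mean of order $H=\lceil Q^{4/5}\rceil$. At distance $x$ from the endpoints of the arc, the two functions differ by $O(\min(1,1/(Hx)))$. By (15) the points $j\beta_L$ of the block are $Q^{-1-o(1)}$-separated. So the error is at most $Q^{-4/5+o(1)}$ in this block, and $O(R^{-3/4})$ in total.

What is left is
$$\sum_l\hat g_l\sum_{Q>|l|^{5/4}}\left(1-\frac{|l|}H\right)P_Q(l\beta_L-\theta).$$
Only $|l|<L/2$ occur, and the term with index $l$ is at most
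$$C\min\left(\ell,\frac1{|l|}\right)\min\left(1,\frac1{\max(R,|l|^{5/4})\,\|l\beta_L-\theta\|}\right).$$
For $X\le|l|<2X$, the points $l\beta_L-\theta$ are $X^{-1-o(1)}$-separated. The second minima therefore sum to at most $2+X^{-1/4+o(1)}$, and this range contributes $O(\min(\ell,1/X))$. Summing over dyadic $X$ and adding the term $l=0$ proves the first claim.

For the other claims, note that all $|l|\ge X$ together contribute $O(1/X)$. A fixed $l$ contributes $O_l(1/R)$ as $L\to\infty$, unless $\|l\beta_L-\theta\|\to0$. For $m=n$ and $\nu\notin\mathbb Z+\beta\mathbb Z$ this never happens. For $m=0$ it happens only for $l=0$, and that term equals $\ell\sum_QP_Q(0)=-\ell/2+O(R/L)$. ∎

### Matrix products

For $1\le R\le\infty$, put $B_a^R=B_a$ if $|j(a)|<R$, and let $B_a^R$ be multiplication by $\kappa/(2L)$ otherwise. Define
$$S^R(I)=\sum_{a\in I}B_a^R,\qquad\Phi^R(I)=\prod_{a\in I}(1+B^R_a),$$
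with $a$ increasing from left to right. We omit the superscript when $R=\infty$. Then (10) says that $F(a)=\Phi((a,b])F(b)$ for $a<b$.

**Lemma 3.** *Uniformly in $I$ and $R$, the maps $\Phi^R(I)^{\pm1}$ are bounded, and*
$$S^R(I)=O(J^{-3/4}),\qquad\Phi^R(I)=1+S^R(I)+O(J^{-4/3}).$$

*Proof.* For $R\ge J$, the sum of $B_ay$ over the sites of $I$ with $|j(a)|\ge R$ equals
$$L(1-\omega)\big(T_0(I,R)\,y-T_n(I,R)\,\bar y\big),$$
and $L(1-\omega)\to-\kappa$. The terms $\kappa/(2L)$ add up to $O(\ell)$. So Lemma 2 and (16) give $\|S^R(I)\|\le C_0J^{-3/4}$ for all $I$ and $R$.

Choose $J_0$ such that $16C_0^2C_1J^{-4/3}\le C_0J^{-3/4}\le1/4$ for all $J\ge J_0$. We show by induction on $|I|$ that
$$\|\Phi^R(I)-1-S^R(I)\|\le16C_0^2E(I)\qquad\text{whenever }J(I)\ge J_0.$$
Take a site $a\in I$ with $|j(a)|=J$. It splits $I$ into $I_-$, $\{a\}$ and $I_+$, where $I_\pm$ may be empty. By the induction hypothesis and (16), each of the three factors $\Phi^R(I_-)$, $1+B_a^R$, $\Phi^R(I_+)$ is within $x=2C_0J^{-3/4}\le1/2$ of the identity. The quadratic and cubic terms in their product have total norm at most $4x^2=16C_0^2|j(a)|^{-3/2}$. Adding the errors for $I_-$ and $I_+$ completes the induction.

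In particular, $\|\Phi^R(I)-1\|\le1/2$ when $J(I)\ge J_0$. A general interval is cut into such pieces by fewer than $2J_0$ sites, which proves the lemma. ∎

Since $w(a)=\det\Phi((0,a])$, we obtain $w(a)\asymp1$. Also $|F(a)|\asymp F(0)$, and $L^{-1}\sum_aw(a)|F(a)|^2=1$ forces $|F(a)|\asymp1$. The weight and the constants do not depend on the degree, so $|\phi_m(q^a)|\asymp1$ for all $0\le m\le L-2$. Together with Lemma 1 and (14), this gives
$$|\rho_L(a)-\rho_L(a-1)|\le\frac C{j(a)^2},\qquad|\mathbf K_n(a,b)|\asymp\frac{|v(a)-v(b)|}{|j(b-a)|}\quad(a<b).\tag{17}$$
We also get $|\mathbf K_n(a,b)-\mathbf K_{n'}(a,b)|\le C|n-n'|/L$. Finally, $\rho_L(a)\ge cn/L$ and $1-\rho_L(a)\ge c(k-1)/L$, because $\mathbf K_L$ is the identity.

### Passing to the limit

We show that the limits
$$\Delta_j=\lim\big(\rho_L(a(j))-\rho_L(a(j)-1)\big),\qquad\mathcal K_j(t)=\lim_{a/L\to t}|\mathbf K_n(a,a+a(j))|^2\tag{18}$$
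exist and depend only on $\beta,\epsilon,h,\nu$. Here $t\in(0,1-t_j)$ and $t\notin\mathbb Z+\beta\mathbb Z$.

First let $\nu\notin\mathbb Z+\beta\mathbb Z$. Fix $J'$, and cut $(0,a]$ at the sites with $|j|<J'$ into at most $2J'$ intervals. For $R\geq J'$, Lemma 3 and telescoping give
$$\|\Phi((0,a])-\Phi^R((0,a])\|\le CJ'\max_I\|S(I)-S^R(I)\|+CJ'^{-1/3}.$$
By Lemma 2 the maximum tends to zero when $L\to\infty$ and then $R\to\infty$. Indeed, the contribution $\kappa\ell/2$ of $T_0$ cancels that of the terms $\kappa/(2L)$. As $J'$ is arbitrary,
$$\lim_{R\to\infty}\limsup_{L\to\infty}\max_a\|\Phi((0,a])-\Phi^R((0,a])\|=0.$$

For fixed $R$ the limit of $\Phi^R$ is a finite product. Let $G_R:[0,1]\to\mathbb C$ be the right-continuous function with $G_R(0)=1$ that solves $G_R'=-\kappa G_R/2$ away from the points $t_j$, $0<|j|<R$, and at these points satisfies
$$G_R(t_j-)=G_R(t_j)-\frac{\kappa}{2\pi\mathrm i\xi_j}\Big(G_R(t_j)-\mathbf e(-\nu\xi_j)\overline{G_R(t_j)}\Big).$$
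Put also
$$w_R(t)=e^{ht}\prod_{0<|j|<R,\ t_j\le t}(1-\epsilon/\xi_j).$$
Suppose either that $a/L\to t$ and $t$ is none of the $t_j$, or that $a=a(j)$ and $t=t_j$. Then $\Phi^R((0,a])^{-1}1\to G_R(t)$ and $\det\Phi^R((0,a])\to w_R(t)$.

It follows that $G_R$ and $w_R$ converge uniformly as $R\to\infty$, to functions $G$ and $w_\infty$. It also follows that $F(a)/F(0)\to G(t)$ and $w(a)\to w_\infty(t)$. The normalization of $\phi$ and bounded convergence now give
$$F(a)\to F_\infty(t):=G(t)\left(\int_0^1w_\infty|G|^2\right)^{-1/2}.$$
Substituting in (11) and (12), we find
$$\Delta_j=\frac{w_\infty(t_j)}{2\pi^2\xi_j(\xi_j-\epsilon)}\operatorname{Re}\Big[\bar\kappa\big(|F_\infty(t_j)|^2-\mathbf e(\nu\xi_j)F_\infty(t_j)^2\big)\Big],\tag{19}$$
$$\mathcal K_j(t)=\frac{w_\infty(t)\,w_\infty(t+t_j)}{\pi^2\xi_j^2}\Big(\operatorname{Im}\big[e^{\pi\mathrm i\nu\xi_j}F_\infty(t+t_j)\overline{F_\infty(t)}\big]\Big)^2.$$

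If $\nu\in\mathbb Z+\beta\mathbb Z$, take $\nu'$ outside this countable set and put $n'=\lfloor\nu'L\rfloor$. The entries of $\mathbf K_n-\mathbf K_{n'}$ are $O(|\nu-\nu'|)+o(1)$. Hence the limits (18) exist in this case too, and are obtained from the formulas above by letting $\nu'\to\nu$.

Since the average of $\rho_L$ is $n/L$,
$$\rho_L(a)=\frac nL+\sum_{b=1}^{L-1}\big(\rho_L(b)-\rho_L(b-1)\big)\left(\mathbf 1_{a\ge b}-1+\frac bL\right).$$
Index this sum by labels. By (17), (18) and dominated convergence, $\rho_L(a)\to\rho(t)$ whenever $a/L$ tends to a continuity point $t$ of (6). The bounds after (17) keep $\rho$ away from $0$ and $1$. If $0<b-a=o(L)$, then $|j(b-a)|\to\infty$, since every $t_j$ is positive. So $\mathbf K_n(a,b)\to0$ by (17). Theorem 2 is proved.

The number of particles in any set of sites has variance at most $L$, because the kernel is Hermitian. Hence $f_L(x)\to\Omega(x)$ in probability for each $x$. All these functions are 1-Lipschitz, so the convergence is uniform. The slope of $\Omega$ jumps by $-2\Delta_j$ at $t_j$, and the rest of the Corollary follows from Theorem 3.

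## 3. Corners of the limit shape

Here we prove Theorem 3. The numbers $\Delta_j$ depend only on the limits (4), so we may compute them along any convenient sequence.

Suppose that $d\nu=p+m\beta$ with $d\in\{1,2\}$ and $p,m\in\mathbb Z$. Then there is a sequence satisfying (4) and (5) with
$$dn=pL+mr^*,\qquad\epsilon_L=\epsilon,\qquad h_L=h.\tag{20}$$
Indeed, among two consecutive convergents of $\beta$ and their mediant, at least one fraction $r^*/L$ makes $pL+mr^*$ even. All these fractions are reduced and satisfy (5).

If $\kappa=0$, then all $\Delta_j$ vanish by (11). If $h=0$ and $\nu=1/2$, we use (20) with $2n=L$. The weight of $A$ is then proportional to $|V(A)V(A^c)|$. It is invariant under $A\mapsto A^c$, so $\rho_L\equiv1/2$.

Now let $\kappa\ne0$, and suppose that $\Delta_j=0$ for all $t_j$ in some open interval $U\subset(0,1)$. We must show that $h=0$ and $\nu=1/2$. For $|y|=1$, the equation $\operatorname{Re}[\kappa(1-y)]=0$ means that $y$ belongs to
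$$Z=\{1,\bar\kappa/\kappa\}.$$
Since $w\asymp1$ and $|F|\asymp1$, formula (11) shows that along every sequence with the given limits,
$$\operatorname{dist}\big(v(a(j)),Z\big)\to0\qquad\text{for each fixed }j\text{ with }t_j\in U.\tag{21}$$

*Step 1: $\nu$ and $\beta$ are rationally related.* Let $\Gamma$ be the closure of $\mathbb Z\cdot(\beta,\nu)$ in $(\mathbb R/\mathbb Z)^2$. It projects onto the first circle. Put $\Gamma_0=\{y:(0,y)\in\Gamma\}$.

Fix $(t,y)\in\Gamma$ with $t\in U$ different from all $t_j$. Take $y_1,y_2,y_3\in\Gamma_0$, and choose integers $j_i$ with $j_i(\beta,\nu)$ within $\delta$ of $(t,y+y_i)$. Let $L\to\infty$ and then $\delta\to0$. All labels of sites between the $a(j_i)$ become large, so by Lemma 3 the ratios of the values $F(a(j_i))$ tend to one. Also, $q^{-na(j)}\to\mathbf e(-\nu j-\nu\epsilon t_j)$ for each fixed $j$. Thus
$$v(a(j_i))/v(a(j_1))\to\mathbf e(y_1-y_i).$$
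By (21), the finite set $Z$ contains a rotated copy of $\{\mathbf e(-y_1),\mathbf e(-y_2),\mathbf e(-y_3)\}$.

Hence $d=|\Gamma_0|$ is $1$ or $2$. If $d=2$, then $Z=\{1,-1\}$, which means $h=0$. In both cases the map $(x,y)\mapsto dy$ on $\Gamma$ factors through a continuous homomorphism of the first circle. Therefore $d\nu=p+m\beta$ for some integers $p,m$.

We pass to a sequence (20). Then $dn\alpha\equiv(m+d\epsilon n/L)/L$ modulo one. So along a subsequence
$$q^n=\varsigma\,\mathbf e(\gamma_L/L),\qquad\gamma_L\to\gamma=m/d+\nu\epsilon,$$
with a fixed sign $\varsigma$ satisfying $\varsigma^d=1$. Note that $\varsigma Z=Z$.

*Step 2: computing $\gamma$.* Let $J$ be large. The points $t_j$ with $0<|j|<J$ leave a gap of length at least $|U|/(2J)$ in $U$. Choose $t_{j'}<t_{j''}$ in this gap with $t_{j''}-t_{j'}\asymp1/J$. Put $a'=a(j')$, $a''=a(j'')$ and $I=(a',a'']$. For large $L$ we have $J(I)\ge J$ and $\ell\asymp1/J$. Along a further subsequence, $v(a'')\to y\in Z$. Below, $o(1)$ refers to $L\to\infty$ with $J$ fixed.

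By Lemma 3,
$$\frac{F(a')}{F(a'')}=1+\Sigma+O(J^{-4/3}),\qquad\Sigma=\sum_{a\in I}\frac{1-\omega}{q^a-1}\left(1-q^{n(a''-a)}v(a'')\right)=O(J^{-3/4}).$$
Put $y_a=\varsigma^{a''-a}y\in Z$. Then
$$q^{n(a''-a)}v(a'')-y_a=q^{-na}\cdot q^{na''}\big[v(a'')-y\,\mathbf e(\gamma_L(a-a'')/L)\big].$$
On $I$, the bracket has supremum and variation $O(1/J)+o(1)$. By summation by parts and Lemma 2,
$$\Sigma=-\sum_{a\in I}\frac{\kappa(1-y_a)}{L(q^a-1)}+O(J^{-7/4})+o(1).$$
The numerator is $0$ if $y_a=1$, and $\kappa-\bar\kappa=2\pi\mathrm i\epsilon$ otherwise. Let $\tau$ be the limiting proportion of sites in $I$ with $y_a\ne1$. Thus $\tau\in\{0,1\}$ if $\varsigma=1$, and $\tau=1/2$ if $\varsigma=-1$. Since $\operatorname{Re}\frac1{q^a-1}=-\frac12$, we get
$$\arg\frac{F(a')}{F(a'')}=\pi\epsilon\tau\ell+O(J^{-4/3})+o(1).$$
By the definition of $v$,
$$\frac{v(a')}{\varsigma^{a''-a'}v(a'')}=\mathbf e\Big((\gamma-\epsilon\tau)\ell+O(J^{-4/3})+o(1)\Big).$$
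The right side is close to $1$ for large $J$. By (21), the numerator and the denominator on the left both approach the finite set $Z$. So the ratio tends to $1$, and $\gamma-\epsilon\tau=O(J^{-1/3})$. Letting $J\to\infty$, we conclude that $\gamma=\epsilon\tau$ for one of the values of $\tau$ allowed by $\varsigma$.

*Step 3: conclusion.* Recall that $q^L=\mathbf e(\epsilon/L)$. The cases $\tau=0$, $\tau=1$ and $\tau=1/2$ give respectively
$$L|q^n-1|\to0,\qquad L|q^k-1|\to0,\qquad L|q^{n-k}-1|\to0.$$
By (14), the first two are impossible, and the third forces $n=k$ for large $L$. Hence $\nu=1/2$ and $\varsigma=-1$. The latter requires $d=2$, and so $h=0$. Theorem 3 is proved.

## 4. Fluctuations

It remains to prove Theorem 4. Since $\mathbf K_n$ is an orthogonal projection,
$$\operatorname{Var}X_f=\sum_{a<b}\big(f(b/L)-f(a/L)\big)^2|\mathbf K_n(a,b)|^2.$$
Group the terms by the label $j$ of $b-a$, and divide by $L$. Each group is $O(j^{-2})$ by (17). It converges to the corresponding integral in (7) by (18), since $f$ is bounded and continuous almost everywhere. Thus $L^{-1}\operatorname{Var}X_f\to\sigma_f^2<\infty$.

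Suppose that $\sigma_f=0$. For $t\in(0,1)$ outside $\mathbb Z+\beta\mathbb Z$, let $b_i$ be the site congruent to $\lfloor Lt\rfloor+ir^*$ modulo $L$, so that $b_i/L\to\{t+i\beta\}$. By (7), (17) and (18), for almost every $t$ we have
$$v(b_i)-v(b_{i'})\to0\qquad\text{whenever}\qquad f(\{t+i\beta\})\ne f(\{t+i'\beta\}).$$
The rotation by $\beta$ is ergodic, so $f$ takes at least two values on almost every orbit. By the triangle inequality, $v(b_i)-v(b_{i'})\to0$ then holds for all $i,i'$. Now (17) and dominated convergence give
$$\rho_L(b_0)\big(1-\rho_L(b_0)\big)=\sum_{b\ne b_0}|\mathbf K_n(b_0,b)|^2\to0.$$
This is impossible, as $\rho_L$ is bounded away from $0$ and $1$. So $\sigma_f>0$.

We finish with the following case of Soshnikov's theorem [14, Theorem 1].

*Consider a sequence of determinantal processes with Hermitian kernels, and linear statistics $X_f$ with uniformly bounded, compactly supported real test functions. If $\operatorname{Var}X_f\to\infty$ and $\mathbb EX_{|f|}=O((\operatorname{Var}X_f)^\delta)$ for some $\delta>0$, then $(X_f-\mathbb EX_f)/\sqrt{\operatorname{Var}X_f}$ converges in distribution to $\mathcal N(0,1)$.*

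In our case $\operatorname{Var}X_f\sim\sigma_f^2L$ and $\mathbb EX_{|f|}=O(L)$, so Theorem 4 follows.

## Conclusion and outlook

On the unit circle the sites carry two different orders. The Young diagram reads them in the order of $a$, while the particles repel in the order of $\arg q^a$. Under (4) and (5), neighbours in the first order are many spacings apart in the second, which makes the local limit independent. The density changes at the sites where $q^a$ returns to within $O(1/L)$ of $1$, and these sites produce the corners.

Theorem 1 leaves several regimes that our limit theorems do not cover: the ends of the arcs, and sequences that violate (5). The latter include the arc $r=1$, which corresponds to imaginary values of the parameter $\gamma$ of [10].

For $q>0$, the measure (1) is a marginal of a measure on lozenge tilings of the skew-glued hexagon [10]. On the arcs (2), the individual tilings have complex weights, although their sums for a given $\lambda$ are positive. It would be interesting to find a positive combinatorial model for these sums.
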